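\documentclass[twoside]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}

\begin{document}
\title[The optimal error term for approximate union closure]{The optimal error term for large approximate $k$-union closed set systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ho's generalization of Boppana's entropy inequality, combined with work of Yuster, shows that a large $(1-\eps)$-approximate $k$-union closed set system has an element in a $\psi_k-(k\eps)^{1/(k-1)}-o(1)$ fraction of its sets, where $(1-\psi_k)^k=\psi_k$. We prove that, for each fixed $k\ge2$ and for systems of size tending to infinity, the best possible error term is $(\gamma_k+o(1))\eps$ as $\eps\to0$, with an explicit constant $\gamma_k$. For $k=2$ and all sufficiently small $\eps>0$ we find the error term exactly: it is the smaller root $\delta$ of $(1+\sqrt5)\delta(1-\delta)=\eps$.
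\end{abstract}

\maketitle

\section{Introduction}
A finite set system $\F$ is \emph{$(1-\eps)$-approximate $k$-union closed} if $A_1\cup\dots\cup A_k\in\F$ for all but at most an $\eps$-fraction of the tuples $(A_1,\dots,A_k)\in\F^k$. The \emph{frequency} of an element is the fraction of the sets of $\F$ that contain it. Gilmer's entropy method \cite{gil}, as sharpened in \cite{ahs,cl,peb,saw}, finds an element of frequency at least $(3-\sqrt5)/2$ in any union-closed family with a nonempty member; see \cite{cam} for a survey. Chase and Lovett \cite{cl} showed that this constant is the right one for approximate $2$-union closed systems. Yuster \cite{yus} reduced the corresponding statement for general $k$ to the following inequality, which is due to Boppana \cite{bop} for $k=2$ and to Ho \cite{ho} in general.

\begin{proposition}[\cite{ho}, Theorem 1 and Lemma 2]\label{p:ho}
Let $h(x)\coloneqq-x\log x-(1-x)\log(1-x)$, with natural logarithms and $h(0)=h(1)=0$. For $k>1$, let $\alpha_k>0$ satisfy $\alpha_k(1+\alpha_k)^{k-1}=1$. Then $1/k<\alpha_k<1$, and $\alpha_kh(x^k)\ge x^{k-1}h(x)$ on $[0,1]$, with equality exactly at $0$, $1/(1+\alpha_k)$ and $1$.
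\end{proposition}

Put $\ph_k\coloneqq1/(1+\alpha_k)$ and $\psi_k\coloneqq1-\ph_k$. The consequence for set systems \cite[Corollary 1]{ho} is that, for integers $k\ge2$ and $\eps<1/2$, a $(1-\eps)$-approximate $k$-union closed system with at least two sets has an element of frequency at least $\psi_k-\delta$, where
\[
\delta=\bigl(k\eps+2\eps\log(1/\eps)/\log|\F|\bigr)^{1/(k-1)}.
\]
We ask how far this error term can be lowered for large systems. Let $t_k(\eps,N)$ be the infimum of the largest frequency over all $(1-\eps)$-approximate $k$-union closed systems with at least $N$ sets, and define
\[
\delta_k(\eps)\coloneqq\psi_k-\lim_{N\to\infty}t_k(\eps,N).
\]
Ho's corollary gives $\delta_k(\eps)\le(k\eps)^{1/(k-1)}$. The entropy argument behind it readily gives $\delta_k(\eps)=O(\eps)$ as well (compare \eqref{e:crude} below), but not with the best constant. The examples in \cite{cl,yus} give $\delta_k(\eps)\ge0$. Our first result determines the constant.

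\begin{theorem}\label{t:1}
Fix an integer $k\ge2$. Then $\delta_k(\eps)=(\gamma_k+o(1))\eps$ as $\eps\to0^+$, where
\[
\gamma_k\coloneqq\frac1{k\alpha_k}\Bigl(\frac{h(\psi_k)}{h(\alpha_k)}-\ph_k\Bigr).
\]
\end{theorem}

\noindent Thus $\gamma_2=(\sqrt5-1)/4\approx0.309$, $\gamma_3\approx0.159$ and $\gamma_4\approx0.106$, while $\gamma_k\sim1/(k\log k)$ as $k\to\infty$. For $k=2$, where Chase and Lovett stated the bound $2\eps$, we obtain an exact answer on an interval.

\begin{theorem}\label{t:2}
For $0<\eps\le1/2$ we have
\[
\delta_2(\eps)\ge\frac12\Bigl(1-\sqrt{1-(\sqrt5-1)\eps}\,\Bigr),
\]
and there is an $\eps_0>0$ such that equality holds for all $0<\eps\le\eps_0$.
\end{theorem}

The obvious way to spend the error $\eps$ is to place two of the examples from \cite{cl,yus}, one much smaller than the other, on disjoint ground sets. This lowers the frequencies by about $\psi_k\eps/k$. That falls short of $\gamma_k\eps$ for every $k$, and by a factor of about $k/\log^2k$ for large $k$. In our construction, a constant fraction of the sets in the larger part contain the whole ground set of the smaller part. For $k\ge3$, the sets in the smaller part also contain a suitable portion of the other ground set. The matching bound comes from a stability argument based on the equality case of Proposition~\ref{p:ho}.

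\section{The construction}
Fix $k\ge2$ and drop it from the subscripts of $\alpha,\ph,\psi,\gamma$. We have $\ph^{k-1}=\alpha$, $\ph^k=\alpha\ph=\psi$ and $h(\ph)=h(\psi)$. Put $\beta\coloneqq h(\psi)/h(\alpha)$. Then $\gamma=(\beta-\ph)/(k\alpha)$ and $\ph+\alpha\psi<\beta\le1$ (Lemma~\ref{l:const}). For $x,y\in[0,1]$ we will use the standard estimates
\begin{equation}\label{e:basic}
yh(x)\le h(xy)\le h(x)+h(y),\qquad |h(x)-h(y)|\le h(|x-y|)\le2\sqrt{|x-y|}.
\end{equation}

Let $\Omega$ be a finite set with a measure $\mu$. For $x\colon\Omega\to[0,1]$ and $S\subseteq\Omega$, write $H_S(x)\coloneqq\int_Sh(x)\,d\mu$ and $H\coloneqq H_\Omega$. A \emph{model} is a finitely supported probability distribution on functions $x$ with $H(x)=1$, which we call \emph{types}. A tuple of types $(x_1,\dots,x_k)$ is \emph{good} if $H(x_1\cdots x_k)\le1$, and \emph{bad} otherwise. The \emph{error} of the model is the probability that $k$ independent types form a bad tuple. Its \emph{deficit} is $\min_{\omega\in\Omega}\E x(\omega)-\ph$.

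A type should be pictured as a random set that omits each element of a block $\omega$ independently with probability $x(\omega)$, so that products of types correspond to unions. Models capture our problem in both directions:
\begin{itemize}
\item If some model has deficit $\delta$ and error less than $\eps$, then $\delta_k(\eps)\ge\delta$ (Lemma~\ref{l:tofamily}).
\item If $\delta<\delta_k(\eps)$ and $\eps'>\eps$, then some model has deficit at least $\delta$ and error at most $\eps'$ (Lemma~\ref{l:tomodel}).
\end{itemize}

We now build a model. Choose $q$ with $\beta'\coloneqq\lfloor\beta q\rfloor/q>\ph$. Let $\Omega=\mathbf Z_q\cup\{*\}$, where each point of $\mathbf Z_q$ has measure $1/(qh(\ph))$ and $*$ has measure $1/h(\ph)$. For small $w>0$ put $\delta=(\beta'-\ph)w$ and $v=\psi-\delta-\psi w$, and take the following types.
\[
\begin{array}{l|c|c|c}
&\text{on }\mathbf Z_q&\text{at }*&\text{probability}\\\hline
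\text{plain}&\ph&1&1-v-w\\
\text{covering}&\ph&0&v\\
\text{exceptional}&\text{indicator of an interval of length }\beta'q&\ph&w
\end{array}
\]
In the last row, the $q$ cyclic shifts of the interval are equally likely. Every type has $H(x)=1$, and $\E x=\ph+\delta$ everywhere, so the deficit is $\delta$.

A tuple without exceptional types is good, because $h(\ph^k)=h(\ph)$. A tuple with exactly one exceptional type and at least one covering type is also good, because its product has $H=\beta'h(\alpha)/h(\ph)\le1$. Hence the error is at most
\[
kw(1-v)^{k-1}+O(w^2)=k\alpha w+O(w^2).
\]
Letting $w\to0$ and then $q\to\infty$, we get $\delta_k(\eps)\ge(\gamma-o(1))\eps$.

For $k=2$ we have $\alpha=\ph$, $\psi=\ph^2$, $1-2\psi=\ph^3$ and $\beta'=\beta=1$. So $\delta=\psi w$ and $v=\psi(1-2w)$, and every $w\le1/2$ is allowed. Two exceptional types now form a good pair, so the error is exactly
\[
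2w(1-v-w)=2w(\ph-\ph^3w)=\frac2\ph\,\delta(1-\delta).
\]
This increases from $0$ to $1/2$ as $w$ does. Solving for $\delta$ and using continuity gives the inequality in Theorem~\ref{t:2}.

\section{The proof}
It remains to show that the construction is optimal. Consider any sequence of models with deficits $\delta>0$ and errors $\eps\to0$. By Lemma~\ref{l:tomodel}, it suffices to prove that
\begin{equation}\label{e:goal1}
\delta\le(\gamma+o(1))\eps
\end{equation}
and that, if $k=2$, all but finitely many of the models satisfy
\begin{equation}\label{e:goal2}
\eps\ge\frac2\ph\,\delta(1-\delta).
\end{equation}

Fix a small $\tau>0$. The notation $o(1)$ refers to the sequence of models with $\tau$ fixed, and we discard finitely many models whenever convenient. Constants implied by $O(\cdot)$ depend only on $k$. The positive constants $c,c_1,c_2$ may depend on $\tau$ but stay fixed along the sequence. We write $\E[X;\mathcal A]$ for $\E[X\ind_{\mathcal A}]$.

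\subsection*{Most types are alike}
By \eqref{e:basic}, every tuple has $H(x_1\cdots x_k)\le k$. At each point of $\Omega$ we have $\E h(x_1\cdots x_k)\ge\alpha^{-1}(\E x)^{k-1}\E h(x)$ (Lemma~\ref{l:rv}). Therefore
\begin{equation}\label{e:crude}
(\ph+\delta)^{k-1}/\alpha\le\E H(x_1\cdots x_k)\le1+k\eps,
\end{equation}
and $\delta=o(1)$. For fixed $\sigma>0$ let $I_\sigma\coloneqq\{\omega:\E|x(\omega)-\ph|\le\sigma\}$. The second part of Lemma~\ref{l:rv} gives $\E H(x_1\cdots x_k)\ge1+c(\sigma)\E H_{\Omega\setminus I_\sigma}(x)$ with $c(\sigma)>0$. Hence $\E H_{\Omega\setminus I_\sigma}(x)=o(1)$.

Put $I\coloneqq I_\tau$ and $J\coloneqq\Omega\setminus I$. On $I$ we have $\E h(x)\ge h(\ph)/2$. So $\mu(I)=O(1)$, and $\mu(I\setminus I_\sigma)=o(1)$ for each fixed $\sigma$. Together with \eqref{e:basic} and $\E H(x)=1$, this yields
\begin{equation}\label{e:stab}
\E\int_I|x-\ph|\,d\mu=o(1),\qquad \E H_J(x)=o(1),\qquad h(\ph)\mu(I)=1+o(1).
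\end{equation}
Call a type \emph{main} if $\int_I|x-\ph|\,d\mu\le\tau$, and \emph{rare} otherwise. A type is rare with probability $r=o(1)$. A main type has $H_I(x)=1+O(\sqrt\tau)$, and so $H_J(x)=O(\sqrt\tau)$. A product of $k$ main types is within $k\tau$ of the constant $\psi$ in $L^1(I)$. By \eqref{e:basic}, it follows that
\begin{equation}\label{e:almost}
H(x_1\cdots x_k)\le1+O(\sqrt\tau)\qquad\text{if $x_1,\dots,x_k$ are main}.
\end{equation}

Let $\E_M$ denote expectation with all types conditioned to be main. Put $\eta\coloneqq\E_MH_J(x)=o(1)$, and let $\nu$ be the probability measure on $I$ with density $\E_Mh(x)/(1-\eta)$ with respect to $\mu$. This density is $h(\ph)+O(\sqrt\tau)$ at every point of $I$, and it is within $o(1)$ of $h(\ph)$ in $L^1(I)$. Define the \emph{gain} of a type by
\[
g(y)\coloneqq\int_I(y-\ph)\,d\nu.
\]
Then $g(y)\le\psi$ for every $y$, and $\E g(y)\ge\delta$.

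Let $\eps_M$ be the probability that a random tuple is bad and consists of main types. On $J$ we have $\E_Mx\ge\ph-r$ and $\E_M|x-\ph|\ge\tau-r\ge\tau/2$. Apply Lemma~\ref{l:rv} to the conditioned distribution, using its first part on $I$ and its second part on $J$. With \eqref{e:almost} and the tangent bound $m^{k-1}/\alpha\ge1+(k-1)(m-\ph)/\ph$, we get
\[
1+O(\sqrt\tau)\eps_M\ge\E_MH(x_1\cdots x_k)\ge1+(1-\eta)\frac{k-1}\ph\,\E_Mg(x)+c\eta.
\]
So the deficit must come almost entirely from the rare types:
\begin{equation}\label{e:gain}
\delta\le\E[g(y);y\text{ rare}]+O(\sqrt\tau)\eps_M-c_1\eta.
\end{equation}

\subsection*{The cost of a rare type}
For a type $y$, let $b(y)$ be the probability that independent types $x_2,\dots,x_k$ are all main and $(y,x_2,\dots,x_k)$ is bad. Then
\begin{equation}\label{e:cost}
\eps\ge\eps_M+k\,\E[b(y);y\text{ rare}].
\end{equation}
Also put $a(y)\coloneqq H_J(y)$ and $s(y)\coloneqq1-H_I(\alpha y)$. The four quantities $a,b,g,s$ are bounded. Choose a rare type $y$ from each model of a subsequence in such a way that all four converge, and denote the limits by the same letters. We claim that
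\begin{equation}\label{e:claim}
\alpha g\le(\beta-\ph)b,\qquad\text{with equality only if }g=\beta-\ph.
\end{equation}

We derive three constraints on the limits. First let $z=x_2\cdots x_k$ be a product of independent types, and let $V=\int_Jzh(y)\,d\mu$. Then $0\le V\le a(y)$ and $\E V\ge\alpha a(y)$. The tuple $(y,x_2,\dots,x_k)$ is bad with probability $b+o(1)$. When it is good, $V\le H_J(yz)\le1-H_I(yz)$. Moreover $\E|1-H_I(yz)-s|=o(1)$ by \eqref{e:basic} and \eqref{e:stab}. Thus $\E[V;\text{good}]\le(1-b)s+o(1)$ and $\E[V;\text{bad}]\le ba+o(1)$, which gives
\begin{equation}\label{e:c1}
(1-b)s\ge\max\{0,(\alpha-b)a\}.
\end{equation}
Second, $h(\ph)\int_Iy\,d\mu\to\ph+g$. Integrating $h(\alpha y)\ge yh(\alpha)$ over $I$ therefore gives
\begin{equation}\label{e:c2}
\beta s\le\beta-\ph-g.
\end{equation}
Third, the multivariate form of Ho's inequality (Lemma~\ref{l:multi}), taken at $(y,\ph,\dots,\ph)$, reads
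\[
kh(\alpha y)\ge h(y)+(k-1)h(\ph)y/\ph.
\]
Suppose that $g\ge0$. As $y$ is rare, we then have $\int_I(y-\ph)^+\,d\mu\ge\tau/2-o(1)$. So, for some fixed $\tau'>0$, we have $y\ge\ph+\tau'$ on a subset of $I$ of measure at least $\tau'$. On that subset the two sides of the last display differ by at least a positive constant, again by Lemma~\ref{l:multi}. Integrating over $I$ and passing to the limit gives $k(1-s)>1-a+(k-1)(\ph+g)/\ph$. That is,
\begin{equation}\label{e:c3}
(k-1)g/\ph<a-ks\qquad\text{if }g\ge0.
\end{equation}

Now \eqref{e:claim} is strict if $g<0$. It is also strict if $b=1$, since $\alpha g\le\alpha\psi<\beta-\ph$. So let $g\ge0$ and $b<1$. Then $s\ge0$ by \eqref{e:c1}, and $g\le\beta-\ph$ by \eqref{e:c2}, which settles the case $b\ge\alpha$. If $b<\alpha$, then \eqref{e:c3}, \eqref{e:c1} and $k\alpha>1$ give
\[
(\alpha-b)(k-1)g/\ph<(\alpha-b)(a-ks)\le(1-b-k\alpha+kb)s\le(k-1)bs.
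\]
Hence $(\alpha-b)g<b\ph s\le b\beta s\le b(\beta-\ph-g)$, which is \eqref{e:claim} with strict inequality. The claim is proved.

Recall that $\beta-\ph=k\alpha\gamma$. Equality in \eqref{e:claim} forces $b=\alpha>0$, so every limit satisfies $g<(k\gamma+\tau)b$. By compactness, $g(y)\le(k\gamma+\tau)b(y)$ for every rare type of all but finitely many models. Now \eqref{e:gain} and \eqref{e:cost} give $\delta\le(\gamma+O(\sqrt\tau))\eps$. Since $\tau$ can be arbitrarily small, this proves \eqref{e:goal1}, and with it Theorem~\ref{t:1}.

\subsection*{The exact bound for pairs}
Let $k=2$, and keep $\tau$ small and fixed. Put
\[
\kappa(y)\coloneqq\psi-g(y)=\int_I(1-y)\,d\nu,\qquad K(y,y')\coloneqq\int_J(1-y')h(y)\,d\mu.
\]
Since $h(\ph)>0.6$, the density of $\nu$ is at least $1/2$, so $\int_I(1-y)\,d\mu\le2\kappa(y)$. Call a rare type \emph{remote} if $\kappa(y)\le\tau$. We claim that there is a constant $\Lambda<1/\ph$ such that every rare type satisfies
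\begin{equation}\label{e:b}
b(y)\ge\ph+\delta-r-\tfrac32\eta-\Lambda\kappa(y)+\ind_{y\text{ remote}}\,\E_{y'}[K(y,y');y'\text{ remote}].
\end{equation}

For $k=2$, \eqref{e:claim} says that $b\ge\ph-\kappa/\ph$ in the limit, with strict inequality unless $\kappa=0$. By compactness there is $0<c_2<1/10$ such that $b(y)\ge\ph-\kappa(y)/\ph+2c_2$ for all rare types that are not remote. As $\kappa(y)\le1$ and $\delta=o(1)$, these types satisfy \eqref{e:b} with $\Lambda\coloneqq1/\ph-c_2>3/2$.

Now let $y$ be remote, so that $1\ge a(y)=1-O(\sqrt\tau)\ge2/3$. If $(x,y)$ is good, then \eqref{e:basic} gives $1\ge\int_Iyh(x)\,d\mu+\int_Jxh(y)\,d\mu$. Since $H(x)=1$, this rearranges to
\[
K(y,x)\ge a(y)-H_J(x)-\int_I(1-y)h(x)\,d\mu.
\]
The main types $x$ with $(x,y)$ good have total probability $1-r-b(y)$. On the other hand, $\E(1-x)\le\psi-\delta$ at every point. Hence
\begin{align*}
(\psi-\delta)a(y)&\ge\E_xK(y,x)\\
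&\ge(1-r-b(y))a(y)-\eta-\kappa(y)+\E_{y'}[K(y,y');y'\text{ remote}].
\end{align*}
Dividing by $a(y)$ gives \eqref{e:b} in this case too.

Next we check that any two rare types satisfy
\begin{equation}\label{e:rr}
\ind_{(y,y')\text{ bad}}+\ind_{y,y'\text{ remote}}\bigl(K(y,y')+K(y',y)\bigr)\ge2\psi-\frac{\kappa(y)+\kappa(y')}\tau.
\end{equation}
As $2\psi<1$, we may assume that the pair is good and that both types are remote. Integrating $2\ph h(yy')\ge y'h(y)+yh(y')$ (Lemma~\ref{l:multi}) then gives
\[
\int_\Omega\bigl((1-y')h(y)+(1-y)h(y')\bigr)\,d\mu\ge2-2\ph=2\psi.
\]
The set $I$ contributes at most $2\kappa(y)+2\kappa(y')$ to this integral, so \eqref{e:rr} holds.

Write $\bar\kappa\coloneqq\E[\kappa(y);y\text{ rare}]$ and $f(u)\coloneqq2(\ph+\delta)u-2\ph u^2$. When we average \eqref{e:b} and \eqref{e:rr}, the terms involving $K$ cancel, and we obtain
\begin{align*}
\eps&=\eps_M+2\,\E[b(y);y\text{ rare}]+\P(y,y'\text{ are rare and form a bad pair})\\
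&\ge\eps_M+f(r)-3r\eta-(2\Lambda+2r/\tau)\bar\kappa.
\end{align*}
Since $r$ and $\delta$ are $o(1)$, the mean value theorem gives
\[
f(r)-f(\delta/\psi)=(2/\ph+o(1))(\psi r-\delta).
\]
By \eqref{e:gain}, $\psi r-\delta\ge\bar\kappa+c_1\eta-O(\sqrt\tau)\eps_M$. Altogether,
\[
\eps-f(\delta/\psi)\ge\bigl(1-O(\sqrt\tau)\bigr)\eps_M+\bigl(2c_2-o(1)\bigr)\bar\kappa+\bigl(2c_1/\ph-o(1)\bigr)\eta\ge0.
\]
As $f(\delta/\psi)=(2/\ph)\delta(1-\delta)$, this is \eqref{e:goal2}, and Theorem~\ref{t:2} follows.

\section{Lemmas}
\begin{lemma}\label{l:const}
We have $\ph+\alpha\psi<\beta\le1$. Moreover $\gamma_k\sim1/(k\log k)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Since $\psi\le\alpha\le1-\psi$, we have $\beta\le1$. The function $G(x)\coloneqq h(x)/x$ has derivative $\log(1-x)/x^2$, so
\[
(\beta-\ph)h(\alpha)=\psi\bigl(G(\psi)-G(\alpha)\bigr)=\psi\int_\psi^\alpha\frac{-\log(1-x)}{x^2}\,dx\ge\psi\log(1+\alpha).
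\]
As $\log(1+\alpha)>\alpha\log2\ge\alpha h(\alpha)$, the first statement follows. When $k\to\infty$, the identity $\log(1/\alpha)=(k-1)\log(1+\alpha)$ gives $\alpha\to0$ and $\log(1/\alpha)\sim\log k$. The integral and $\psi$ are then both asymptotic to $\alpha$, so $\beta-\ph\sim\alpha/\log k$.
\end{proof}

The next two lemmas use an operation that we call \emph{$q$-thinning}, where $q\ge3$. Replace $\Omega$ by $\Omega\times[q]$, giving $(\omega,j)$ measure $\mu(\omega)/(q-1)$. Give each type $x$ a uniformly random label $l\in[q]$, and replace it by the function $(\omega,j)\mapsto x(\omega)\ind_{j\ne l}$. This produces a model whose deficit is smaller by at most $1/q$. Unless all $k$ labels agree, which has probability at most $1/q$, the value of $H(x_1\cdots x_k)$ is multiplied by at most $(q-2)/(q-1)\le1-1/q$.

The first of the two lemmas borrows from \cite{cl} the idea of adjoining a negligible family that contains the typical unions.

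\begin{lemma}\label{l:tofamily}
If some model has deficit $\delta$ and error less than $\eps$, then $\delta_k(\eps)\ge\delta$.
\end{lemma}

\begin{proof}
Apply $q$-thinning with $q$ large, and put $\theta=1/q$. The deficit is now at least $\delta-\theta$, and $\eps_1\coloneqq\P(H(x_1\cdots x_k)>1-\theta)<\eps$.

Let $n\to\infty$, and take a ground set with a block of $\lfloor n\mu(\omega)\rfloor$ elements for each $\omega$. For $z\colon\Omega\to[0,1]$, let $P_z$ be the law of the random set that omits each element of block $\omega$ independently with probability $z(\omega)$. By the law of large numbers, a sample $C$ from $P_z$ satisfies $-\log P_z(C)=(H(z)+o(1))n$ in probability.

Let $N=\lceil e^{(1-\theta/2)n}\rceil$, and draw $A_1,\dots,A_N$ independently from the mixture $P\coloneqq\E P_x$. Let $\mathcal G$ consist of the sets $C$ with $P_z(C)\ge e^{-(1-2\theta/3)n}$ for some product $z$ of $k$ types. Then $|\mathcal G|=o(N)$. The following three statements hold with probability $1-o(1)$.

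First, there are $(1-o(1))N$ distinct samples. Indeed, at most $e^{(1-\theta/4)n}$ sets have $P(A)\ge e^{-(1-\theta/4)n}$, and each $P_x$ gives them total mass $o(1)$ because $H(x)=1$. So a given sample is repeated with probability $o(1)$.

Second, every element lies in at most $(\psi-\delta+\theta+o(1))N$ samples. This follows from Hoeffding's inequality and a union bound over the $O(n)$ elements.

Third, at most an $\eps_1+o(1)$ fraction of the $k$-tuples of samples have union outside $\mathcal G$. Given their types, the union of $k$ independent samples has law $P_{x_1\cdots x_k}$, so this fraction has mean at most $\eps_1+o(1)$. Its variance is $O(1/N)$.

For large $n$, the family $\{A_1,\dots,A_N\}\cup\mathcal G$ is thus $(1-\eps)$-approximate $k$-union closed, with all frequencies at most $\psi-\delta+\theta+o(1)$. Finally let $q\to\infty$.
\end{proof}

For the converse we expose one coordinate at a time, as Gilmer \cite{gil} does. However, we need an inequality for individual tuples of sets, and not only an inequality on average.

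\begin{lemma}\label{l:tomodel}
If $\delta<\delta_k(\eps)$ and $\eps'>\eps$, then some model has deficit at least $\delta$ and error at most $\eps'$.
\end{lemma}

\begin{proof}
Take $(1-\eps)$-approximate $k$-union closed systems $\F\subseteq2^{[n]}$ of size $N\to\infty$, with all frequencies at most $\psi-\delta_k(\eps)+o(1)$. Put $L=\log N$. For uniform $A\in\F$, let
\[
p_i=p_i(A)\coloneqq\P\bigl(i\notin A\mid A\cap[i-1]\bigr),\qquad u_i\coloneqq\min\{p_i,1-p_i\}.
\]
Let $\ell_i=-\log p_i$ if $i\notin A$, and $\ell_i=-\log(1-p_i)$ otherwise. Then $\sum_i\ell_i=L$ for every $A$, and $\E\sum_iu_i\le\E\sum_ih(p_i)=L$.

Consider the numbers $\rho$ with $\log(1/\rho)=(k+2)^jL^{1/4}\le L^{1/2}$ for an integer $j\ge0$. The corresponding intervals $[\rho^{k+2},\rho)$ are disjoint, and their number tends to infinity. So we can choose $\rho$ such that the coordinates with $u_i\in[\rho^{k+2},\rho)$ contribute $o(L)$ to $\E\sum_i\ell_i$. Call these coordinates \emph{intermediate} for $A$. Call $i$ \emph{free} if $u_i\ge\rho$, and \emph{frozen} if $u_i<\rho^{k+2}$. These properties depend only on $A\cap[i-1]$. A \emph{jump} is a frozen coordinate at which $A$ takes its less likely value. In expectation there are at most $L/\rho$ free coordinates and at most $L$ jumps.

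Put $z_i(A)=p_i$ if $i$ is free, and $z_i(A)=\ind_{i\notin A}$ otherwise. Then $\E z_i(A)=\P(i\notin A)$. With probability $1-o(1)$,
\begin{equation}\label{e:one}
\sum_ih(z_i(A))+\sum_{i\text{ a jump of }A}\ell_i(A)=L+o(L).
\end{equation}
To see this, compare the left side with $\sum_i\ell_i$. The intermediate coordinates are negligible. So are the frozen coordinates that are not jumps, since they have $\ell_i\le2u_i\le2L^{-1/4}h(p_i)$. Free coordinates have $\ell_i\le L^{1/2}$, so the sum of $\ell_i-h(p_i)$ over them is a sum of martingale differences with variance at most $L^{3/2}$.

Now let $A_1,\dots,A_k$ be independent and uniform in $\F$, with union $C$. Call a jump of $A_j$ \emph{visible} if it lies in no $A_l$ with $l\ne j$. We claim that, outside an event of probability $o(1)$, the condition $C\in\F$ implies
\begin{equation}\label{e:many}
\sum_ih\Bigl(\prod_jz_i(A_j)\Bigr)+\sum_j\ \sum_{i\text{ a visible jump of }A_j}\ell_i(A_j)\le L+o(L).
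\end{equation}

Expose the coordinates of all $k$ sets in increasing order. At coordinate $i$, first expose the bits of those sets for which $i$ is intermediate. Let $e^{-\lambda_i}$ be the conditional probability, at that moment, of the value that $\ind_{i\in C}$ turns out to take. For a fixed set $D$, the variables
\[
\ind_{C\cap[i]=D\cap[i]}\,e^{\lambda_1+\dots+\lambda_i}
\]
form a supermartingale starting at $1$. Summing over $D\in\F$ and applying Markov's inequality gives
\[
\P\Bigl(C\in\F\text{ and }\sum_i\lambda_i>L+\sqrt L\Bigr)\le e^{-\sqrt L}.
\]
It thus suffices to bound the left side of \eqref{e:many} by $(1+o(1))\sum_i\lambda_i+o(L)$, with probability $1-o(1)$.

We may assume the following whenever $i$ is a jump of $A_j$ and $l\ne j$:
\begin{equation}\label{e:sep}
i\text{ is neither free nor a jump for }A_l,\qquad u_i(A_l)\le L^2u_i(A_j).
\end{equation}
Indeed, for given $j$ and $l$, independence shows that the first condition fails for some $i$ with probability at most $\rho^{k+2}(L/\rho+L)=o(1)$. The second fails with probability at most $\E\sum_iu_i(A_l)/L^2=o(1)$.

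At a visible jump $i$ of $A_j$, the observed value of $\ind_{i\in C}$ can occur only if one of the sets jumps at $i$. Hence $e^{-\lambda_i}\le kL^2u_i(A_j)$. Since $\ell_i(A_j)=-\log u_i(A_j)\ge L^{1/4}$, this gives $\lambda_i\ge(1-o(1))\ell_i(A_j)$.

Let $Q$ be the set of coordinates that are free for at least one $A_j$. Only these contribute to the first sum in \eqref{e:many}. For $i\in Q$, form a modified union bit by replacing all frozen bits by their likely values. Let $\pi_i$ be the conditional probability that this bit is $0$, and let $e^{-\tilde\lambda_i}$ be the conditional probability of its observed value, both taken at the same moment as for $\lambda_i$. Then $\pi_i\in\{0\}\cup[\rho^k,1-\rho]$. So $\tilde\lambda_i\le kL^{1/2}$, and $\tilde\lambda_i$ has conditional mean $h(\pi_i)\le\sum_jh(p_i(A_j))$. Therefore $\sum_{i\in Q}(\tilde\lambda_i-h(\pi_i))$ has mean zero and variance at most $k^2L^{3/2}$, and it is $o(L)$ in probability.

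Under \eqref{e:sep} there are no jumps in $Q$. For $i\in Q$ we then have $\pi_i=\prod_jz_i(A_j)$ and
\[
e^{-\lambda_i}\le e^{-\tilde\lambda_i}+k\rho^{k+2}\le(1+k\rho^2)e^{-\tilde\lambda_i}.
\]
Since $\rho^2\E|Q|=o(1)$, the first sum in \eqref{e:many} is at most $\sum_{i\in Q}\lambda_i+o(L)$ with probability $1-o(1)$. By \eqref{e:sep} no coordinate has been used twice, and all $\lambda_i$ are nonnegative. This proves \eqref{e:many}.

We now attach a function $x_A$ to each $A\in\F$. The space $\Omega$ has a point of measure $1/L$ for each $i\in[n]$, at which $x_A=z_i(A)$. It also has a point of measure $\ell_i(A)/(L\log2)$ for each $A$ and each jump $i$ of $A$. At that point we set $x_A=1/2$, and $x_B=\ind_{i\notin B}$ for $B\ne A$. At every point, the mean of these functions is at least $\ph+\delta_k(\eps)-o(1)$. The left side of \eqref{e:one} is $LH(x_A)$. If $A_1,\dots,A_k$ are distinct, the left side of \eqref{e:many} is $LH(x_{A_1}\cdots x_{A_k})$.

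Choose $\zeta\to0$ slowly, and discard the $o(N)$ sets with $|H(x_A)-1|>\zeta$. For each remaining $A$, add a point at which $x_A=1/2$ and all the other functions equal $1$, with measure chosen so that $H(x_A)=1+\zeta$. Then divide $\mu$ by $1+\zeta$. The uniform distribution on the remaining sets now gives a model with deficit at least $\delta_k(\eps)-o(1)$, in which $H(x_1\cdots x_k)\le1+o(1)$ with probability at least $1-\eps-o(1)$. Applying $q$-thinning with a large fixed $q$, and then taking $N$ large, finishes the proof.
\end{proof}

The reduction to the diagonal in the next lemma is due to Chase and Lovett \cite{cl} for $k=2$ and to Yuster \cite{yus} in general. We include a proof because we need the strict form.

\begin{lemma}\label{l:multi}
For $x\in[0,1]^k$, let $S(x)\coloneqq\sum_jh(x_j)\prod_{l\ne j}x_l$. Then $k\alpha h(x_1\cdots x_k)\ge S(x)$. For each $\sigma>0$ there is $c>0$ such that $k\alpha h(x_1\cdots x_k)\ge(1+c)S(x)$ whenever $\max_j|x_j-\ph|\ge\sigma$.
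\end{lemma}

\begin{proof}
With $G(x)=h(x)/x$ as before, put
\[
\Phi(x)\coloneqq\frac{h(x_1\cdots x_k)}{S(x)}=\frac{G(x_1\cdots x_k)}{\sum_jG(x_j)}\qquad\text{if }0<x_1\cdots x_k<1.
\]
At the remaining points $S=0$, and we put $\Phi=1$. This extension is continuous. Where the product vanishes, continuity follows from $G(x)=\log(1/x)+O(1)$. Near $(1,\dots,1)$, the numerator and denominator are both asymptotic to $u\log(1/u)$, where $u=\sum_j(1-x_j)$.

We have $\Phi(\ph,\dots,\ph)=1/(k\alpha)<1$. By compactness, it suffices to show that this point is the only minimizer. Any minimizer has $0<x_1\cdots x_k<1$. None of its coordinates is $1$, since lowering such a coordinate by a small $u$ would add $O(u)$ to $G(x_1\cdots x_k)$ and $(1+o(1))u\log(1/u)$ to $\sum_jG(x_j)$. So a minimizer is an interior critical point, and the numbers $x_jG'(x_j)=\log(1-x_j)/x_j$ are all equal. As $\log(1-x)/x$ is strictly decreasing, the $x_j$ are all equal. By the equality case of Proposition~\ref{p:ho}, their common value is $\ph$.
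\end{proof}

\begin{lemma}\label{l:rv}
Let $X_1,\dots,X_k$ be independent copies of a random variable $X\in[0,1]$ with mean $m$. Then $\E h(X_1\cdots X_k)\ge\alpha^{-1}m^{k-1}\E h(X)$. For each $\sigma>0$ there is $c>0$, depending only on $k$ and $\sigma$, such that $\E h(X_1\cdots X_k)\ge(1+c)\E h(X)$ whenever $m\ge\ph-c$ and $\E|X-\ph|\ge\sigma$.
\end{lemma}

\begin{proof}
The first statement follows by taking expectations in Lemma~\ref{l:multi}, as in \cite{cl,yus}. For the second, take $c\le\sigma/2$. Then
\[
\E(X-\ph)^+=\tfrac12\bigl(\E|X-\ph|+m-\ph\bigr)\ge\sigma/4,
\]
and so $\E[X;X\ge\ph+\sigma/8]\ge\sigma/8$. Lemma~\ref{l:multi} provides $c'>0$ with
\[
k\alpha h(X_1\cdots X_k)\ge S(X_1,\dots,X_k)+c'\,\ind_{X_2\ge\ph+\sigma/8}\,h(X_1)X_2\cdots X_k.
\]
Hence $k\alpha\,\E h(X_1\cdots X_k)\ge(km^{k-1}+c'\sigma m^{k-2}/8)\,\E h(X)$. The factor in parentheses is continuous and increasing in $m$, and it exceeds $k\alpha$ at $m=\ph$. So any sufficiently small $c$ works.
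\end{proof}

\section{Remarks}
The constant $\eps_0$ in Theorem~\ref{t:2} comes from compactness, and we have not estimated it. We conjecture that equality holds there for all $0<\eps\le1/2$. For $k\ge3$ we have determined only the leading term of $\delta_k(\eps)$.

In both theorems $|\F|$ tends to infinity with $\eps>0$ fixed. They therefore do not address the term involving $\log|\F|$ in Ho's corollary, or the case $\eps=0$ of union-closed families.

\begin{thebibliography}{9}
\bibitem{ahs} R. Alweiss, B. Huang and M. Sellke, \emph{Improved lower bound for the union-closed sets conjecture}, arXiv:2211.11731 (2022).
\bibitem{bop} R. B. Boppana, \emph{A useful inequality for the binary entropy function}, arXiv:2301.09664 (2023).
\bibitem{cam} S. Cambie, \emph{Progress on the union-closed conjecture and offsprings in winter 2022--2023}, arXiv:2306.12351 (2023).
\bibitem{cl} Z. Chase and S. Lovett, \emph{Approximate union closed conjecture}, arXiv:2211.11689 (2022).
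\bibitem{gil} J. Gilmer, \emph{A constant lower bound for the union-closed sets conjecture}, arXiv:2211.09055 (2022).
\bibitem{ho} B. S. Ho, \emph{A generalization of Boppana's entropy inequality}, arXiv:2601.19327 (2026).
\bibitem{peb} L. Pebody, \emph{Extension of a method of Gilmer}, arXiv:2211.13139 (2022).
\bibitem{saw} W. Sawin, \emph{An improved lower bound for the union-closed set conjecture}, arXiv:2211.11504 (2022).
\bibitem{yus} R. Yuster, \emph{Almost $k$-union closed set systems}, arXiv:2302.12276 (2023).
\end{thebibliography}

\end{document}
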